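# One Singular Point Is Easy, Two Are Hard: High-Precision Inference in Chain-Structured Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a probabilistic program that repeatedly transforms a real variable and adds noise to it can be solved to $k$ binary digits in time polynomial in $k$ and the program size. Transforms, noise scales, and observation weights are bounded continuous piecewise polynomials given as input. Noise comes from a fixed finite set of laws that are analytic apart from finitely many atoms and algebraic singularities, and that meet mild tail and computability conditions.

If every law has at most one singular point (normal, Cauchy, Laplace, gamma), inference takes deterministic polynomial time. The transforms may be many-to-one and chaotic, and the noise may be exponentially small or absent. If some law has two singular points (uniform, beta, Bernoulli), inference is #P-hard. The same dichotomy holds for tree-structured programs with monotone transforms and constant scales. Two many-to-one chains that share a source are #P-hard even without noise.

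## 1 Introduction

Languages for exact probabilistic inference obtain their speed by restricting what a program may say. The Sum-Product Probabilistic Language (SPPL) of Saad, Rinard, and Mansinghka [1] makes two such restrictions on real variables: a transform takes a single argument, and a parameter of a distribution cannot be a continuous random variable. These rules exclude even the step `Y ~ normal(f(X), s)` of a scalar state-space model. They admit deep compositions of many-to-one transforms, but SPPL solves these by listing preimages, of which there may be exponentially many. Its linear-time guarantee [1, Thm. 4.3] covers only non-transformed variables.

Where does the boundary of fast inference for continuous variables lie? The answer should not depend on which integrals happen to have names. We therefore call a class of programs *tractable* if its probabilities can be computed within $2^{-k}$ in time polynomial in $k$ and the program size. Monte Carlo estimation and uniform grids do not meet this standard. The standard is also relevant to users who want only a few digits of a posterior, since the evidence for a long sequence of observations is exponentially small.

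**Our Work.** We study programs made of statements
$$X_v=f_v(X_{p(v)})+b_v(X_{p(v)})\,W_v,$$
where $p(v)$ is the single parent of $v$, the $W_v$ are independent noise variables, and each $X_v$ carries an observation weight. All functions are bounded continuous piecewise polynomials. Noise laws come from a fixed finite set and are *standard* in the sense of Def. 3.1. A *singular point* of a law is an atom or a point where its density is not analytic. We prove the following classification.

| Noise laws | Chains | Trees with monotone transforms and constant scales | All trees |
|---|---|---|---|
| Each has at most one singular point | polynomial | polynomial | #P-hard |
| Some has two or more | #P-hard | #P-hard | #P-hard |

The polynomial cases need no conjugacy, contraction, mixing, or lower bound on the noise. Thus SPPL's restrictions are not necessary for tractability. They are also not sufficient unless $\mathrm{FP}=\#\mathrm P$, because the hard trees have a version that is a single SPPL leaf.

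**Algorithm Overview.** A many-to-one transform multiplies the endpoints of an event when the event is pulled back. It only adds to the singularities of a density when the density is pushed forward. Noise with one singular point shifts these singularities, whereas noise with two duplicates them. We make this observation quantitative by bounding each intermediate density on a region of the complex plane that narrows at polynomially many real points. The bound survives arbitrarily many steps and yields short piecewise polynomial approximations.

**Trade-offs.** The algorithm returns digits with a guaranteed error, and does not return a symbolic formula. Hard constraints and discontinuous transforms are covered under a bound on the densities of the variables they test (Cor. 4.3). The hardness results concern exponentially small error. We have not optimized the polynomial or implemented the algorithm.

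**Key contributions.**

- **A polynomial-time inference algorithm** (Sec. 4) for chains, and for trees with monotone transforms and constant scales, when each noise law is standard with at most one singular point.
- **A matching hardness theorem** (Sec. 5) for every standard law with two or more singular points. It already applies to weighted sums of independent variables.
- **A limit on branching** (Sec. 5): one fork between two many-to-one chains makes noise-free inference #P-hard.

## 2 Overview

Two examples show what the algorithm exploits.

### 2.1 Iterating a Many-to-One Transform

```
X[0] ~ uniform(0, 1)
for t in range(1, n+1):
    X[t] = a * X[t-1] * (1 - X[t-1])
```

The mean of $X_n$ is the integral of a polynomial of degree $2^n$. For $a=4$, a closed interval inside $(0,1)$ has $2^n$ preimage intervals. Nevertheless, Thm. 4.1 computes this mean to $k$ digits in polynomial time for every rational $a\in[0,4]$.

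The reason is easiest to see for the tent map $T(x)=a\min(x,1-x)$ with $1<a\le2$. Pushing a step function through $T$ moves each jump to its image and creates at most one new jump, at $T(1/2)$. The density of $X_n$ therefore has only $O(n)$ steps.

For the quadratic map, the density between consecutive singularities is a sum over exponentially many inverse branches. Counting singularities is then not enough. We must also show that this sum cannot vary rapidly between them.

### 2.2 Filtering with Small Noise

```
for t in range(1, n+1):
    X[t] ~ f(X[t-1]) + sigma * noise()
    weight(g[t](X[t]))
```

Here `g[t]` is the likelihood of the observation at time $t$. A uniform grid that resolves the noise needs about $1/\sigma$ points, which is exponential in the length of the constant `sigma`.

With exponential noise, a jump at $x$ becomes a kink at $x$. With uniform noise on $[0,1]$, it becomes two kinks, at $x$ and $x+\sigma$. After $n$ steps with different scales, the kinks lie at subset sums of the scales. We show that the first behavior always leads to an algorithm and the second always encodes a counting problem.

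## 3 A Core Calculus for Scalar Programs

**Transforms.** A *spline* is a continuous function $\mathbb R\to\mathbb R$ that is polynomial between finitely many rational knots and constant on its two unbounded pieces. Its coefficients are rational, written in binary, and listed densely. We write $\operatorname{laps}(f)$ for the least number of intervals that cover $\mathbb R$ and on each of which $f$ is weakly monotone.

**Noise Laws.** A point is *singular* for a probability law on $\mathbb R$ if the law has no real-analytic density on any neighborhood of it. Let $\rho$ denote the density away from the singular points.

**Definition 3.1.** A law is *standard* if it satisfies the following conditions.

- **(N1)** It has finitely many singular points. These points and the masses of the atoms are rational. On each side of a singular point $s$, the density is given near $s$ by a convergent series $\sum_{j>-q}c_j|x-s|^{j/q}$, possibly zero, where $q$ is a positive integer.
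- **(N2)** For some $C,c>0$, the density extends holomorphically to $\{x+iy:|x|>C,\ |y|<c|x|\}$, and there $|\rho(z)|\le C|z|^{-1-c}$.
- **(N3)** At a nonsingular rational $x$, the value $\rho(x)$ is computable within $2^{-k}$ in time polynomial in $k$ and the length of $x$.

With rational parameters, the following laws are standard.

| Singular points | Examples |
|---|---|
| None | normal, Cauchy, logistic, Student's $t$ |
| One | exponential, Laplace, gamma, Pareto, point mass, normal with an added atom |
| Two or more | uniform, beta, triangular, Bernoulli, normal truncated to a bounded interval |

**Programs.** Fix a finite nonempty set $\mathcal N$ of standard laws. A *scalar program* over $\mathcal N$ is a rooted tree with $n$ vertices. The root variable is uniform on $[0,1]$. Every other variable is
$$X_v=f_v(X_{p(v)})+b_v(X_{p(v)})\,W_v,$$
where the *transform* $f_v$ and the *scale* $b_v\ge0$ are splines, and the $W_v$ have laws in $\mathcal N$ and are independent of each other and of the root. Taking $b_v=0$ gives a deterministic assignment. Taking $f_v$ and $b_v$ constant gives a fresh sample.

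Each vertex has a *weight* $g_v$, a spline with values in $[0,1]$. The *value* of the program is
$$Z=\mathbb E\prod_v g_v(X_v).$$
*Inference* is the task of computing a rational within $2^{-k}$ of $Z$, given the program and $k$ in unary.

**Spines.** A *spine* is a path from the root that contains every vertex with a nonconstant scale. For $v$ off the spine, multiply $\operatorname{laps}(f_w)$ over the off-spine vertices $w$ on the path from the root to $v$, including $v$. The *fold number* $F$ is the largest such product, or $1$ if there is none.

A *chain* is a program whose tree is a path from the root. A *monotone tree* is a program with monotone transforms and constant scales. Both have a spine with $F=1$.

## 4 Inference in Polynomial Time

**Theorem 4.1.** *Suppose every law in $\mathcal N$ has at most one singular point. There is a deterministic algorithm that, given a scalar program over $\mathcal N$, a spine with fold number $F$, and $k$, computes $Z$ within $2^{-k}$ in time polynomial in the program size, $F$, and $k$. In particular, inference for chains and monotone trees takes polynomial time.*

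The proof is in Appx. B. We first add a negligible amount of normal noise, so that all messages passed along the tree are entire functions. We then bound each message by $2^{\mathrm{poly}}$ on a thin strip around the real axis and on a region
$$\Omega_\varphi(\Sigma)=\{x+iy:\ |y|\le\operatorname{dist}(x,\Sigma)\tan\varphi\},\tag{1}$$
where $\Sigma\subset\mathbb R$ is finite. Such a function can be interpolated to high precision on a mesh graded toward $\Sigma$.

The main difficulty is to keep $\varphi$ from shrinking by a constant factor at each step. We cut the line into cells on which every transform changes angles by only $O(1/n)$. The cells depend on the program text and the precision, but not on the incoming message. Their endpoints therefore increase $|\Sigma|$ additively.

The next two results, proved in Appx. C, turn Thm. 4.1 into queries.

**Corollary 4.2 (Conditioning).** *In the setting of Thm. 4.1, suppose $Z>0$ and let $q_v$ be further weights. The posterior expectation $Z^{-1}\,\mathbb E\prod_v g_v(X_v)q_v(X_v)$ is computable within $2^{-k}$ in time polynomial in the input size, $F$, $k$, and $\log(1/Z)$.*

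**Corollary 4.3 (SPPL constructs).** *Suppose every law in $\mathcal N$ has at most one singular point. Inference for chains and monotone trees remains polynomial under each of the following extensions, where $B$ is given in unary.*

1. *Transforms, scales, and weights may jump at their knots, provided that every variable passed to a discontinuous function has a prior density at most $2^B$. This includes interval constraints.*
2. *A transform may be $\exp$ with its argument clipped to $[-B,B]$, or a logarithm, fixed root, or reciprocal with its argument clipped to $[2^{-B},2^B]$.*
3. *The variables may be distributed according to a sum-product expression with rational sum weights whose leaves are such programs.*

## 5 Limits of Tractable Inference

Hardness is under polynomial-time Turing reductions. The proofs are in Appx. D.

**Theorem 5.1.** *Let $\nu$ be a standard law with at least two singular points. Inference over $\{\nu\}$ is #P-hard, even for chains with monotone piecewise linear transforms, constant scales, and one nonconstant weight.*

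The singular points may have different strengths. One may be an atom and another a jump in a high derivative. The proof isolates the contribution of two of them with a rational test function whose pole is exponentially close to the real axis.

**Theorem 5.2.** *Inference is #P-hard for noise-free scalar programs that fork once into two chains, with piecewise linear transforms of at most three laps. It is also #P-hard to compute the probability of a conjunction of two interval constraints on the derived variables of one SPPL leaf.*

Together with Thm. 4.1, these give the classification.

**Corollary 5.3 (Dichotomy).** *Let $\mathcal N$ be a finite nonempty set of standard laws. Inference for chains, and for monotone trees, takes polynomial time if every law in $\mathcal N$ has at most one singular point, and is #P-hard otherwise. Inference for all scalar programs over $\mathcal N$ is #P-hard.*

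## 6 Related Work

To our knowledge, Thm. 4.1 is new even for the noise-free quadratic program of Sec. 2.1.

**Symbolic Inference and Discretization.** SPPL [1] motivates our problem. PSI [2] and methods based on cylindrical algebraic decomposition [3] handle multivariate programs symbolically, without a polynomial bound in program length. Slice [4] discretizes suitable continuous programs exactly. Bit blasting [5] is polynomial in the number of bits for mixed-gamma distributions, but can be exponential for general programs.

**Weighted Model Integration and Counting.** Zeng et al. show that integration under linear constraints is #P-hard on chains [6] and polynomial on trees of bounded diameter, for suitable weights [7]. Our tractable programs have unbounded diameter and nonlinear transforms. For uniform noise, Thm. 5.1 is essentially the hardness of volume computation due to Dyer and Frieze [8]. The new content is that every standard law with two singular points is hard. The reduction in Thm. 5.2 adapts the encodings of subset sum used for compressed words, as in Lifshits [9].

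**Filtering and Numerical Densities.** Exact filters are known for special conjugate or dual structures [10]. Fasiolo, Pya, and Wood [11] document the difficulty of inference in nonlinear models with low process noise. Propagating piecewise polynomial densities is an established technique, used by Kitagawa [12] and in PaCAL [13]. Exponential convergence on graded meshes is classical [14]. Our contribution is a polynomial bound on the representation over arbitrarily long programs.

**Dynamical Systems.** Braverman, Grigo, and Rojas [15] compute invariant measures under Gaussian noise in time polynomial in the number of digits, with constants that depend on the system and the noise level. Wormell [16] gives spectral methods for uniformly expanding Markov maps. We consider a finite horizon, with the maps and the noise level as input. The appearance of singularities along critical orbits is well known; see Ruelle [17]. Lemma B.4 is an elementary relative of the nearly invariant complex neighborhoods used by de Faria and de Melo [18].

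## 7 Conclusion

For chains and monotone trees with standard noise, the complexity of high-precision inference is decided by the number of singular points of the noise. Depth, chaos, and vanishing noise are all compatible with polynomial time. These programs can therefore serve as leaves of sum-product expressions, which extends tractable inference to many continuous latent-variable models that SPPL excludes. We leave open whether the density assumption in Cor. 4.3(1) can be removed.

## A Meshes and Interpolation

We use the standard fact that the complex roots of a rational polynomial can be approximated within $2^{-d}$, and its real roots isolated, in time polynomial in its size and $d$ [19].

Let $\Sigma$ be a finite nonempty set of rationals, let $0<\theta\le1$, and let $\lambda\le R$ be powers of two. The *$(\Sigma,\theta,\lambda)$-mesh* of $[-R,R]$ is obtained by bisecting each interval $I$ as long as
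$$|I|>\lambda\quad\text{and}\quad |I|>\theta\operatorname{dist}(I,\Sigma).$$
A mesh interval is *far* if $|I|\le\theta\operatorname{dist}(I,\Sigma)$ and *near* otherwise.

**Lemma A.1.** *The mesh has $O(|\Sigma|\theta^{-1}\log(2R/\lambda))$ intervals, each of length at least $\lambda$. The near intervals have length $\lambda$ and total length at most $4|\Sigma|\lambda/\theta$.*

*Proof.* An interval of length $\ell>\theta\operatorname{dist}(I,\Sigma)$ lies within $2\ell/\theta$ of a point of $\Sigma$. So at most $4|\Sigma|/\theta$ such intervals occur at each length. Only these intervals are bisected or near. ∎

**Lemma A.2.** *Let $\mu$ be real on an interval $I$ with rational endpoints. Suppose it is holomorphic and bounded by $M$ within distance $2|I|$ of $I$. Given its values within $e$ at $d$ suitable rational nodes, one can compute in polynomial time a polynomial of degree less than $d$ that is within $M2^{-d}+2de$ of $\mu$ on $I$.*

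*Proof.* Cauchy's estimate gives $|\mu^{(d)}|/d!\le M(2|I|)^{-d}$ on $I$. Exact interpolation at any $d$ nodes of $I$ therefore has error at most $M2^{-d}$.

The $d$ Chebyshev nodes of $[-1,1]$ have Lebesgue constant at most $d$ [20]. Round them to dyadic numbers $x_i\in[-1,1]$ within $1/(2d^3)$. For $\deg p<d$, Markov's inequality $\|p'\|_\infty\le d^2\|p\|_\infty$ gives
$$\|p\|_\infty\le d\max_i|p(x_i)|+\tfrac12\|p\|_\infty .$$
The rounded nodes thus have Lebesgue constant at most $2d$. Rescale them to $I$. ∎

## B Proof of Theorem 4.1

Constants may depend on $\mathcal N$. In Secs. B.1–B.4, "polynomial" means polynomial in the program size and $k$. Let
$$\mathcal C(\varphi)=\{x+iy:|y|\le|x|\tan\varphi\}$$
be the closed double cone around the real axis.

### B.1 Smoothing the Program

If $W_v$ has a singular point $s$, replace $W_v$ by $W_v-s$ and $f_v$ by $f_v+sb_v$. This preserves $F$, since scales off the spine are constant. We may therefore assume that $0$ is the only possible singular point.

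Use (N1) near $0$, (N2) near infinity, and compactness in between. There are a rational $\varphi_0\in(0,\pi/8)$ and constants $C,c>0$ such that each density is holomorphic near $\mathcal C(\varphi_0)\setminus\{0\}$ and satisfies, on that set,
$$|\rho(z)|\le C\min(|z|^{c-1},|z|^{-c-1}).\tag{2}$$

Let $V_v$ be independent standard normal variables. For a power of two $\tau<1$, define $\hat X_v$ by keeping the root and setting
$$\hat X_v=f_v(\hat X_{p(v)})+\bigl(b_v(\hat X_{p(v)})+\tau\bigr)(W_v+\tau V_v).$$

Let $\Lambda\ge2$ bound the absolute values and Lipschitz constants of all splines. Choose $R_0\ge1$ so that, with probability at least $1-2^{-k-3}$, all $|W_v|$ and $|V_v|$ are at most $R_0$. Both $\log\Lambda$ and $\log R_0$ can be taken polynomial. On this event, $|\hat X_v|\le4\Lambda R_0$ and
$$|\hat X_v-X_v|\le2\Lambda R_0\bigl(|\hat X_{p(v)}-X_{p(v)}|+\tau\bigr).\tag{3}$$
The product of the weights therefore changes by at most $n^2\Lambda(2\Lambda R_0)^n\tau$.

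Fix $\tau$ to make this at most $2^{-k-3}$, and fix a power of two $R\ge4\Lambda R_0$. Then $\log(R/\tau)$ is polynomial. From now on, $b_v$ denotes $b_v+\tau$, and $\kappa_v$ denotes the density of $W_v+\tau V_v$.

### B.2 Regular Functions

An entire function $\mu$, real on $\mathbb R$, is *$(\Sigma,\varphi,M)$-regular* if $|\mu|\le M$ on the region $\Omega_\varphi(\Sigma)$ of (1) and on the strip $|\operatorname{Im}z|\le\tau^2$. We always take $M\ge1$.

**Lemma B.1.** *If $\mu$ is $(\Sigma,\varphi,M)$-regular and $\varphi\ge\varphi_0/2$, then Lemma A.2 applies on every interval of a $(\Sigma,\varphi_0/16,\tau^2/2)$-mesh.*

*Proof.* Let $z$ be within $2|I|$ of $I$. If $I$ is near, then $z$ is in the strip. If $I$ is far, put $\delta=\operatorname{dist}(I,\Sigma)$. Then $|\operatorname{Im}z|\le\varphi_0\delta/8$ and $\operatorname{dist}(\operatorname{Re}z,\Sigma)\ge\delta/2$, so $z\in\Omega_\varphi(\Sigma)$. ∎

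**Lemma B.2.** *Each $\kappa=\kappa_v$ is entire and at most $1/\tau$ on $\mathbb R$. On $\mathcal C(\varphi_0)\cup\{|\operatorname{Im}z|\le\tau\}$ it is bounded by some $M_\kappa=O(1/\tau)$. A piecewise polynomial within $2^{-d}$ of $\kappa$ on $[-2R/\tau,2R/\tau]$ is computable in time polynomial in $d$ and $\log(R/\tau)$.*

*Proof.* Let $N$ be the centered normal density with standard deviation $\tau$, and let $p_0$ be the mass of the atom at $0$. Then
$$\kappa(z)=p_0N(z)+\int_{\mathbb R}\rho(w)N(z-w)\,dw.$$
This function is entire. The bounds on $\mathbb R$ and on the strip follow from $|N(x+iy)|=N(x)e^{y^2/2\tau^2}$.

Now let $z=re^{i\psi}$ with $r\in\mathbb R$ and $|\psi|\le\varphi_0$. Rotate the line of integration to $e^{i\psi}\mathbb R$. The arcs at zero and infinity vanish by (2), because $N(z-w)$ is bounded for $w\in\mathcal C(\varphi_0)$ when $z$ is fixed. On the new line we have $z-w\in e^{i\psi}\mathbb R$, so $|N(z-w)|\le1/\tau$. By (2), $|\rho|$ has bounded integral along this line. This proves the cone bound.

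By Lemma B.1 with $\Sigma=\{0\}$, it remains to evaluate $\kappa$ at a rational point to $d'\ge\log_2(1/\tau)$ digits. By (2), we may restrict the integral to $2^{-O(d')}\le|w|\le2^{O(d')}$. On this set, approximate $\rho$ using (N3) and Lemma A.2 on the far intervals of a mesh graded toward $0$. Replace $N$ by a Taylor polynomial of degree $O(d'^2)$ on an interval $|t|\le O(d'\tau)$, and by zero outside it. The resulting integrand is piecewise polynomial and can be integrated exactly. ∎

### B.3 Cells with Small Distortion

Put $\gamma=\varphi_0/(14n)$. For $I=[a,a+\ell]$, let $\mathbb D_I$ be the closed disc with center $a$ and radius $2\ell$. A polynomial $q$ is *flat on $I$* if $q\equiv0$, or if $q(a)\ne0$ and $|q(z)/q(a)-1|\le\gamma$ throughout $\mathbb D_I$.

**Lemma B.3.** *In polynomial time one can compute intervals in $[-R,R]$ with disjoint interiors, called cells, such that:*

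1. *no cell contains $0$, $1$, or a knot of any spline;*
2. *on each cell, the polynomial pieces of all $f_v'$ and all $b_v$ are flat;*
3. *the union $K$ of the cells satisfies $\Pr[\exists v:\hat X_v\in[-R,R]\setminus K]\le2^{-k-3}$.*

*Proof.* Let $D\ge1$ bound all degrees and put $\theta=\gamma/(8D)$. Let $P$ contain $0$, $1$, all knots, and an approximation within $\lambda/2$ to the real part of every root of every nonzero piece of an $f_v'$ or $b_v$. The size of $P$ has a polynomial bound independent of $\lambda$. Take as cells the far intervals of the $(P,\theta,\lambda)$-mesh. Item 1 is immediate.

For a cell $I=[a,a+\ell]$, we have $\delta:=\operatorname{dist}(I,P)\ge\ell/\theta\ge\lambda$. Each root $\xi$ of a nonzero piece $q$ thus satisfies $|a-\xi|\ge\delta/2$. For $z\in\mathbb D_I$,
$$\left|\frac{q(z)}{q(a)}-1\right|
=\left|\prod_\xi\Bigl(1+\frac{z-a}{a-\xi}\Bigr)-1\right|
\le(1+4\theta)^D-1\le\gamma.$$

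Finally, each $\hat X_v$ has density at most $\tau^{-2}$. By Lemma A.1, the probability in item 3 is at most $4n|P|\lambda/(\theta\tau^2)$. Choose $\lambda$ accordingly. ∎

For $J=[s,t]$, define the rhombus
$$\Delta_\varphi(J)=\{z:\ |\arg(z-s)|\le\varphi,\ |\arg(t-z)|\le\varphi\},$$
including $s$ and $t$. If the interior of $J$ misses $\Sigma$, then $\Delta_\varphi(J)\subset\Omega_\varphi(\Sigma)$.

**Lemma B.4.** *Let $h$ be a nonconstant real polynomial whose derivative is flat on $I=[a,a+\ell]$. Let $J\subset I$ be an interval and let $\varphi\le\pi/4$.*

1. *If $z,z'\in\mathbb D_I$ and $z-z'\in\mathcal C(\varphi)$, then $h(z)-h(z')\in\mathcal C(\varphi+2\gamma)$.*
2. *$h(\Delta_\varphi(J))\subset\Delta_{\varphi+2\gamma}(h(J))$.*
3. *Every $z\in\Delta_\varphi(h(J))$ equals $h(\zeta)$ for some $\zeta\in\mathbb D_I\cap\Delta_{\varphi+2\gamma}(J)$.*

*Proof.* Integrating $h'$ along a segment in $\mathbb D_I$ gives
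$$h(z)-h(z')=h'(a)(z-z')(1+\epsilon),\qquad|\epsilon|\le\gamma.\tag{4}$$
Here $h'(a)$ is real and $|\arg(1+\epsilon)|\le2\gamma$, which proves item 1. The rhombus $\Delta_\varphi(J)$ lies in the disc with diameter $J$, and hence in $\mathbb D_I$. Applying (4) with $z'$ at each endpoint of $J$ proves item 2.

In item 3, we have $|z-h(a)|\le|h(I)|\le(1+\gamma)|h'(a)|\ell$. On the boundary of $\mathbb D_I$, we have $|h-h(a)|\ge2(1-\gamma)|h'(a)|\ell$, which is larger. By Rouché's theorem, $h-z$ has a zero $\zeta\in\mathbb D_I$. Apply (4) to $\zeta$ and each endpoint of $J$. ∎

### B.4 Propagating Regularity

Define
$$\hat Z=\mathbb E\prod_v g_v(\hat X_v)\mathbf 1_K(\hat X_v).$$
By Sec. B.1 and Lemma B.3, $|\hat Z-Z|\le3\cdot2^{-k-3}$.

Let the spine be $v_1,\dots,v_L$, and let $\operatorname{off}(v)$ be the set of children of $v$ that are off the spine. Define
$$H_v(x)=g_v(x)\prod_{w\in\operatorname{off}(v)}\beta_w(f_w(x)),$$
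where, for $v$ off the spine,
$$\beta_v(u)=\int_K\frac1{b_v}\,\kappa_v\!\Bigl(\frac{x-u}{b_v}\Bigr)H_v(x)\,dx.$$
Along the spine, put $\alpha_1=\mathbf 1_{[0,1]}$ and, with $w=v_{i+1}$,
$$\alpha_{i+1}(u)=\int_K\frac1{b_w(x)}\,\kappa_w\!\Bigl(\frac{u-f_w(x)}{b_w(x)}\Bigr)\alpha_i(x)H_{v_i}(x)\,dx.$$
Fubini's theorem gives $\hat Z=\int_K\alpha_LH_{v_L}$.

There is one integral for each vertex, and each except the last is used in exactly one other. All $n$ of these *messages* have the form
$$\mu(u)=\int_K\kappa\!\Bigl(\frac{u-h(x)}{b(x)}\Bigr)\frac{g(x)}{b(x)}\prod_{j=1}^r\mu_j(f_j(x))\,dx.\tag{5}$$
Here $h$ and each $f_j$ is a transform or the identity, and the $\mu_j$ are earlier messages. For $\beta_v$, the kernel is $\kappa(t)=\kappa_v(-t)$. For the last integral, take $\kappa=b=1$. The factor $\alpha_1$ is constant on each cell and is absorbed into $g$.

Let $\Gamma$ consist of all cell endpoints, together with all points $x$ such that, for some $j$, $f_j(x)\in\Sigma_j$ and $x$ is interior to a cell on which $f_j$ is nonconstant. The sets $\Sigma_j$ are those in the next lemma. Let $M_g\ge1$ bound all polynomial pieces of the weights on $|z|\le R$, and put $M_*=8RM_\kappa M_g/\tau$. Note that $\log M_*$ is polynomial.

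**Lemma B.5.** *Suppose each $\mu_j$ in (5) is $(\Sigma_j,\varphi,M_j)$-regular, where $7\gamma<\varphi\le\varphi_0$. Let $\Sigma$ be a finite set that has a point within $\gamma\tau^2$ of every point of $h(\Gamma)$. Then $\mu$ is*
$$\Bigl(\Sigma,\ \varphi-7\gamma,\ M_*\prod_jM_j\Bigr)\text{-regular}.$$

*Proof.* The function $\mu$ is entire because $\kappa$ is entire and $K$ is compact. If $|\operatorname{Im}u|\le\tau^2$, then the argument of $\kappa$ has imaginary part at most $\tau$ in absolute value, since $b\ge\tau$. Lemma B.2 gives the bound on the strip.

Put $\psi=\varphi-6\gamma$ and fix $z\in\Omega_\psi(h(\Gamma))$. Cut the cells at the points of $\Gamma$, and consider one resulting interval $J=[s,t]$, inside a cell $I$. We bound its contribution to $\mu(z)$.

*Case 1: $\operatorname{Re}z$ is not interior to $h(J)$.* This includes the case of constant $h$. Since $h$ is monotone on $J$, every $x\in J$ satisfies
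$$|\operatorname{Re}z-h(x)|\ge\operatorname{dist}(\operatorname{Re}z,\{h(s),h(t)\}).$$
So $z-h(x)\in\mathcal C(\psi)$. The integrand is at most $M_\kappa\tau^{-1}\prod_jM_j$ in absolute value on $J$.

*Case 2: $\operatorname{Re}z$ is interior to $h(J)$.* Then $z\in\Delta_\psi(h(J))$. By Lemma B.4(3), $z=h(\zeta)$ for some $\zeta\in\Delta_{\psi+2\gamma}(J)$. Extend each spline by its polynomial piece on $I$. The integrand is holomorphic on $\mathbb D_I$, because $b$ has no zero there. We may therefore replace $J$ by the broken line $s\to\zeta\to t$. This path lies in $\Delta_{\psi+2\gamma}(J)$ and has length at most $2|J|$. At every point $x$ of the path:

- The difference $\zeta-x$ is a real multiple of $\zeta-s$ or $\zeta-t$, so it lies in $\mathcal C(\psi+2\gamma)$. Hence $z-h(x)\in\mathcal C(\psi+4\gamma)$. Since $b$ is flat, $(z-h(x))/b(x)\in\mathcal C(\varphi)$, and the kernel is bounded by $M_\kappa$.
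- If $f_j$ is constant on $I$, its value is real. Otherwise $f_j(x)\in\Delta_{\psi+4\gamma}(f_j(J))$, and the interior of $f_j(J)$ misses $\Sigma_j$. In both cases $f_j(x)\in\Omega_\varphi(\Sigma_j)$, so $|\mu_j(f_j(x))|\le M_j$.
- We have $|g(x)|\le M_g$ and $|b(x)|\ge\tau/2$.

The intervals $J$ have total length at most $2R$. Summing over them gives $|\mu(z)|\le M_*\prod_jM_j$.

It remains to pass from $h(\Gamma)$ to $\Sigma$. Let $z\in\Omega_{\psi-\gamma}(\Sigma)$ lie outside the strip, and put $\delta=\operatorname{dist}(\operatorname{Re}z,\Sigma)$. Then $\delta>\tau^2$, so $\operatorname{dist}(\operatorname{Re}z,h(\Gamma))\ge(1-\gamma)\delta$. Convexity of the tangent and $\psi<1$ give $\tan(\psi-\gamma)\le(1-\gamma)\tan\psi$. Hence $z\in\Omega_\psi(h(\Gamma))$. ∎

### B.5 The Algorithm

*Proof of Theorem 4.1.* Process the messages in dependency order.

**Locating the meshes.** For each message, approximate the points of $\Gamma$ by bisection. Round the points of $h(\Gamma)$ to a fixed dyadic grid, with total error at most $\gamma\tau^2$. Let $\Sigma$ be the resulting set together with $0$.

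Apply Lemma B.5 inductively, starting from the angle $\varphi_0$. The total loss of angle is at most $7\gamma n=\varphi_0/2$. Each integral contributes the factor $M_*$ once. Every message is therefore $(\Sigma,\varphi_0/2,M)$-regular with $M=M_*^n$.

Let $m$ be the number of cells. On a lap of $f_j$, a level set is empty, a point, or an interval on which $f_j$ is constant. In the last case it misses the interiors of all cells on which $f_j$ is nonconstant. Consequently
$$|\Sigma|\le2m+1+\sum_j\operatorname{laps}(f_j)\,|\Sigma_j|.$$
A spine transform occurs only as $h$, whose laps do not appear in this bound. The incoming spine message is composed with the identity, which has one lap. Unrolling the recurrence gives
$$|\Sigma|\le(2m+1)\,nF.$$
By Lemma A.1, all meshes in Lemma B.1 have size polynomial in the program size, $F$, and $k$.

**Computing the messages.** Fix a working precision $d$. Approximate each kernel within $2^{-d}$ by Lemma B.2. Represent each message on $[-R,R]$ by interpolation at $d$ nodes per mesh interval.

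To evaluate (5) at a node $u$, substitute the approximations of $\kappa$ and the $\mu_j$. The integrand becomes piecewise rational, with denominators that are powers of $b$. Its breakpoints are cell endpoints and isolated roots of the equations $f_j(x)=t$ and $u-h(x)=t\,b(x)$, where $t$ ranges over the relevant mesh points. There are polynomially many of them.

On each cell, $b(x)=b(a)(1+\epsilon(x))$ with $|\epsilon|\le\gamma$. So $1/b$ can be replaced by a truncated geometric series. All degrees and coefficient lengths are polynomial. Hence polynomially many series terms, and polynomially many digits of the breakpoints, suffice to compute the integral within $2^{-d-1}$.

Round the result to a multiple of $2^{-d}$ before interpolating. The degree and coefficient length of a stored message then have a bound that does not grow from step to step.

**Bounding the error.** Suppose that the kernel and all input messages have uniform error at most $e$, where $2^{-d}\le e\le1/n$. At most $n$ factors in (5) are approximated. A node value therefore has error at most
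$$2R\tau^{-1}M_\kappa\prod_jM_j\,\bigl((1+e)^n-1\bigr)+2^{-d}\le2nMe.$$
By Lemma A.2, the new message has error at most $M2^{-d}+4dnMe\le5dnMe$. After all $n$ messages, the error is at most $(5dnM)^n2^{-d}$.

The bound $M$ does not depend on $d$, and $\log M$ is polynomial. A polynomial choice of $d$ makes the final error at most $2^{-k-1}/n$, which also justifies the assumption $e\le1/n$. Together with $|\hat Z-Z|\le3\cdot2^{-k-3}$, this proves the theorem. ∎

## C Proofs of the Corollaries

*Proof of Corollary 4.2.* The numerator is the value of the program with weights $g_vq_v$, and it is at most $Z$. Compute both values within $2^{-j}$, doubling $j$ until the estimate of $Z$ exceeds $2^{k+3-j}$. This happens with $j=O(k+\log(1/Z))$, and the quotient then has error at most $2^{-k}$. ∎

*Proof of Corollary 4.3.* (1) Replace each function by linear interpolation within distance $2^{-B'}$ of each jump, with $B'$ large enough to separate the knots. This preserves monotonicity and the required ranges. The two programs agree unless a variable of the original program lands in one of these intervals. With $J$ jumps, this has probability at most $2J\,2^{B-B'}$. A polynomial $B'$ suffices.

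(2) These functions and their Lipschitz constants are bounded by $2^{O(B)}$. On the stated intervals, their derivatives have constant sign and absolute value at least $2^{-O(B)}$. Approximate the derivative by Lemma A.2, using unit intervals for $\exp$ and a mesh graded toward $0$ for the others, and integrate. This gives a monotone spline within $2^{-d}$ in time polynomial in $B$ and $d$. The recurrence (3) also bounds the effect of uniform errors in the transforms, so a polynomial $d$ suffices.

(3) The expectation of the product of weights multiplies at product nodes and averages at sum nodes. Compute it within $e$ at each leaf and clip the result to $[0,1]$. By induction, the error at a node is at most $e$ times the number of variables in its scope. ∎

## D Proofs of Hardness

Both reductions start from the #P-complete problem of counting subset sums. Given positive integers $w_1,\dots,w_n,t$ in binary, the task is to compute
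$$\#=\Bigl|\Bigl\{S\subset[n]:\sum_{i\in S}w_i=t\Bigr\}\Bigr|.$$

### D.1 Noise with Two Singular Points

Let $s_1<\dots<s_r$ be the singular points of $\nu$, where $r\ge2$. Let $q$ be a common denominator for the exponents in (N1).

**Lemma D.1.** *There are $y_0\in(0,1]$, finite complex measures $\omega_j$ on $[0,y_0]$, and a finite complex measure $\omega_\infty$ on the line $\operatorname{Im}z=-y_0$ with the following property. If $\Psi$ is holomorphic near the closed lower half-plane and bounded on it, then*
$$\int\Psi\,d\nu=\sum_{j=1}^r\int\Psi(s_j-iy)\,d\omega_j(y)+\int\Psi\,d\omega_\infty.\tag{6}$$
*Moreover, there are $c_j\ne0$, rationals $e_j\ge0$, and a constant $C$ such that, for all $\xi>0$,*
$$\int e^{-\xi y}\,d\omega_j(y)=c_j\xi^{-e_j}(1+\epsilon_j(\xi)),\qquad|\epsilon_j(\xi)|\le C\xi^{-1/q}.\tag{7}$$

*Proof.* Consider a component of $\mathbb R\setminus\{s_1,\dots,s_r\}$. By (N1), (N2), and compactness, its density extends holomorphically to the rectangle or half-strip of some depth $y_0$ below it, including the vertical sides but not the top corners. Push the path of integration to the sides and the bottom. Small arcs at the corners vanish because $\rho(z)=O(|z-s_j|^{-1+1/q})$. The ends at infinity vanish by (N2).

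This gives (6), with
$$\omega_j=\nu(\{s_j\})\,\delta_0+J_j(y)\,dy,\qquad J_j(y)=i(\rho_--\rho_+)(s_j-iy),$$
where $\rho_-$ and $\rho_+$ are the continuations from the left and the right. The function $J_j$ is a convergent series in powers of $y^{1/q}$ with exponents greater than $-1$.

We claim that $\omega_j\ne0$. Otherwise there is no atom at $s_j$, and $\rho_-=\rho_+$ on a lower half-disc. By reflection, they also agree on the upper half-disc. So $\rho$ is holomorphic on a punctured disc, where it is $o(1/|z-s_j|)$. The singularity is then removable, contradicting the choice of $s_j$.

If there is an atom, (7) holds for $\xi\ge1$ with $e_j=0$. If not, write $J_j(y)=c\,y^{e_j-1}(1+O(y^{1/q}))$ with $c\ne0$. Integration gives (7) for $\xi\ge1$ with $c_j=c\,\Gamma(e_j)$, where $\Gamma$ now denotes the gamma function. For $\xi<1$, the bound holds because $\omega_j$ is finite. ∎

*Proof of Theorem 5.1.* After a rational affine change of the noise, which the transforms and scales can absorb, the singular points are integers $0=s_1<s_2<\dots<s_r$.

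**Encoding the instance.** Choose an integer of polynomial length
$$Q\ge2^{n+6}(1+e_1+e_2)\,s_r\Bigl(1+t+\sum_iw_i\Bigr),$$
and set
$$a_i=Q^i+w_i,\qquad a_{n+i}=Q^i\quad(1\le i\le n),\qquad T=s_2\Bigl(t+\sum_{i=1}^nQ^i\Bigr).$$
Call a pattern $(j_1,\dots,j_{2n})\in[r]^{2n}$ *on target* if $\sum_ia_is_{j_i}=T$. No carries occur in base $Q$. A pattern is therefore on target exactly when
$$\{j_i,j_{n+i}\}=\{1,2\}\ \text{ for all }i\le n,\qquad\text{and}\qquad\sum_{i\le n:\,j_i=2}w_i=t.$$
So there are $\#$ patterns on target. Every other pattern misses $T$ by at least $1$.

**The test function.** Put $E=n(e_1+e_2)$ and $m=\lceil E\rceil+2n+1$. For a power of two $\eta<1$, let
$$\Psi(z)=\Bigl(1+\frac{i(z-T)}{\eta}\Bigr)^{-m},\qquad Y=\mathbb E\,\Psi\Bigl(\sum_{l=1}^{2n}a_lW_l\Bigr).$$
On the closed lower half-plane, $|\Psi(z)|\le\min\{1,(\eta/|z-T|)^m\}$.

Apply (6) to each of the $2n$ variables. In a term that uses $\omega_\infty$, the argument of $\Psi$ has imaginary part at most $-y_0$. In a term whose pattern is off target, its real part differs from $T$ by at least $1$. These terms together have absolute value at most
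$$2^{O(n)}(\eta/y_0)^m.\tag{8}$$

For a pattern on target, the integrand is
$$\Bigl(1+\sum_la_ly_l/\eta\Bigr)^{-m}=\frac1{\Gamma(m)}\int_0^\infty\xi^{m-1}e^{-\xi}\prod_le^{-\xi a_ly_l/\eta}\,d\xi.$$
By (7), its contribution is
$$\frac{(c_1c_2)^n\eta^E}{\Gamma(m)}\prod_la_l^{-e_{j_l}}\int_0^\infty\xi^{m-E-1}e^{-\xi}(1+\epsilon(\xi))\,d\xi,$$
where, since all $a_l\ge1$,
$$|\epsilon(\xi)|\le\bigl(1+C(\eta/\xi)^{1/q}\bigr)^{2n}-1\le\eta^{1/q}(1+C)^{2n}(1+\xi^{-2n}).$$
We have $m-E-2n\in[1,2)$, so $\Gamma(m-E-2n)\le1\le\Gamma(m-E)$. The last integral thus equals $\Gamma(m-E)$ up to relative error $2(1+C)^{2n}\eta^{1/q}$.

By the choice of $Q$, the product $\prod_la_l^{-e_{j_l}}$ equals $Q^{-E(n+1)/2}$ up to relative error $2^{-n-6}$. Define
$$A=(c_1c_2)^n\,\eta^E\,Q^{-E(n+1)/2}\,\frac{\Gamma(m-E)}{\Gamma(m)}\ne0.$$
Since $m-E\ge1$, we can choose $\eta$, with $\log(1/\eta)$ polynomial, so that (8) is at most $|A|/16$ and every on-target contribution is within $2^{-n-4}|A|$ of $A$. Then
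$$|Y/A-\#|\le1/8,\qquad |A|\ge2^{-\mathrm{poly}}.$$

**Recovering the count.** Repeat the construction with $w_1=\dots=w_n=t=0$, keeping $Q$, $m$, and $\eta$. The resulting expectation $Y'$ satisfies $|Y'/A-2^n|\le1/8$. Hence $|2^nY/Y'-\#|<1/3$. Polynomially many digits of $Y$ and $Y'$ therefore determine $\#$.

**Writing the programs.** A chain computes $\sum_la_lW_l$, using the scales $a_l$, a constant first transform, and then the identity clipped to $[-R,R]$. By (N2), clipping has probability at most $2^{-k}$ for some $R$ of polynomial length. Take $R$ to be a power of two greater than $T+2^k$, so that also $|\Psi|\le2^{-k}$ outside $[-R,R]$.

The functions $(2+\operatorname{Re}\Psi)/4$ and $(2+\operatorname{Im}\Psi)/4$ on $\mathbb R$ are rational, with poles only at $T\pm i\eta$. They satisfy Lemma A.2 with $M=2^m$ on the $(\{T\},1/4,\eta/4)$-mesh. Interpolate them, add a small linear correction on each piece to ensure continuity, and extend by constants. This gives spline weights with uniform error $O(2^{-k})$.

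Placing these weights on the last variable, four inference queries determine $Y$ and $Y'$ to the required precision. ∎

### D.2 Two Chains with a Common Source

*Proof of Theorem 5.2.* Put
$$M=1+t+\sum_iw_i,\qquad L=2^{n+1}M,\qquad c_i=2^iM+w_i.$$
Let $X$ be $L$ times the root variable, and define $d_c(x)=x-c\,\mathbf 1[x\ge c]$. Starting from $X$, the first chain applies $d_{c_n},\dots,d_{c_1}$ and ends at $X'$. The second applies $d_{2^nM},\dots,d_{2M}$ and ends at $X''$. Both chains preserve the fractional part.

Each $c_i$ exceeds the sum of its predecessors, and $\sum_ic_i<L$. So $X'\in[0,1)$ exactly when $\lfloor X\rfloor=\sum_{i\in S}c_i$ for some set $S$, which is then unique. The second chain computes $X\bmod2M$. For such $X$, its integer part is $\sum_{i\in S}w_i$. Therefore
$$\Pr\bigl[X'\in[0,1),\ X''\in[t,t+1)\bigr]=\#/L.$$
Each $d_c$ is a piecewise transform in the core calculus of [1], so all these variables belong to the environment of one leaf. This proves the second claim.

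For the first claim, let $g(x)=\max(0,1-|2x-1|)$. Since $\int g^2=1/3$, we have
$$\mathbb E\,g(X')g(X''-t)=\frac{\#}{3L}.$$
Replace each jump by a linear ramp on $[c-\delta,c]$, where $\delta=1/(10L)$, and make each transform constant outside $[0,L]$. The transforms are now piecewise linear splines with at most three laps. An execution changes only if the fractional part of $X$ exceeds $1-\delta$, which has probability $\delta$. The value $Z$ of the resulting scalar program satisfies $|3LZ-\#|\le3/10$, so $O(\log L)$ digits of $Z$ determine $\#$. ∎
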